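\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\begin{document}

\title{On the rate of ultrametricity under a Gaussian perturbation,
for finitely many overlap values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a random perturbation makes a system ultrametric when
the overlap takes values in a fixed finite set. The system is otherwise
arbitrary, and the perturbation is a Gaussian Hamiltonian of variance
$s^2$ containing all $p$-spin terms in fixed proportions. We prove that
three replicas violate ultrametricity with probability $O(1/s)$, and we
give an example with three overlap values where this order is attained.
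The two kinds of forbidden triangles distinguished by Parisi and
Ricci-Tersenghi have different worst-case rates. The order $1/s$ is due
to isosceles triangles, while scalene ones have probability
$O(\log s/s^2)$. If replica equivalence holds configuration by
configuration, all violations have probability $O(\log s/s^2)$.
Examples show that the last two bounds are optimal up to the logarithm.
\end{abstract}

\section{Introduction}

In the hierarchical description of spin glasses~\cite{MPV}, the two
smallest overlaps among three equilibrium configurations are equal.
Since the work of Guerra~\cite{GUERRA} and of Aizenman and
Contucci~\cite{AC}, the cause of this ultrametricity has been sought in
the response of the system to a random perturbation.

Parisi and Ricci-Tersenghi~\cite{PRT} examined the question for an
overlap with finitely many values, starting from two assumptions,
{\em replica equivalence} and {\em separability}. Their equations treat
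the two kinds of non-ultrametric triangles differently: scalene
triangles are excluded, while a few ``wrong'' isosceles triangles
survive.

The qualitative problem has since been solved. For finitely many
overlap values, Arguin and Aizenman~\cite{AA} showed that the
indecomposable parts of a robustly stable ergodic structure are Ruelle
cascades. Panchenko derived ultrametricity from the Ghirlanda--Guerra
identities~\cite{GG}, first for finitely many values~\cite{P10} and
then in general~\cite{P13}. Bolthausen and Kistler~\cite{BK} proved it
at low temperature for irreducible nonhierarchical random energy
models. These are statements about a limit, and they give no rate.
Jagannath~\cite{JAG} obtained quantitative decompositions into clusters
under the hypothesis that a rate is given, and singled out finding that
rate as the main difficulty.

Our purpose is to find how small the violations can be made by a
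perturbation of standard deviation $s$, uniformly over the unperturbed
system. We keep the finite-valued setting of~\cite{PRT} and use a fixed
Gaussian mixture of all $p$-spin interactions. The probabilities are as
follows, up to constants. Each upper bound holds for every finite set
of overlap values, and each example uses a particular set.
\begin{center}
\begin{tabular}{lcc}
\hline
event & upper bound & example\\
\hline
wrong isosceles triangle & $1/s$ & $1/s$\\
scalene triangle & $\log s/s^2$ & $1/s^2$\\
either, with pointwise replica equivalence & $\log s/s^2$ & $1/s^2$\\
\hline
\end{tabular}
\end{center}
We know of no earlier determination of these exponents. The first two
upper bounds need neither assumption of~\cite{PRT}, nor an average over
the coupling constants. They hold even where the Ghirlanda--Guerra
identities fail by an amount of order one.

Two ingredients come from earlier work. Gaussian integration by parts
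turns sums over replica indices into observables that are linear in the
disorder, as in Appendix~I of~\cite{PRT}. The strategy of duplicating
the vertices of a triangle and comparing barycentres is
Panchenko's~\cite{P13}. We add a form of separability that remains
accurate on events of probability $1/s$, and a way of duplicating that
loses no factor depending on $s$.

The constants depend on the set of overlap values. In particular, our
upper bounds give no rate for the Sherrington--Kirkpatrick model, where
that set grows with the number of spins.

Section 2 fixes the notation. Section 3 states the assumptions and the
form of separability that follows from them. Section 4 gives the
results, the examples and the main argument, and Section 5 the
conclusions. The Gaussian computation is in Appendix~I and the case
analysis in Appendix~II.

\section{The replica framework}

A {\em system} is a finite set $X$ of unit vectors in a Euclidean
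space, with positive weights $\mu(x)$. The overlap of $x$ and $y$ is
$x\cdot y$. For Ising spins one takes $x=\sigma/\sqrt N$, and $\mu$ is
the unperturbed Boltzmann factor. Given a random field $H$ on $X$ and
$s\ge2$, the perturbed Gibbs measure is
\begin{equation}
G(x)=\frac{\mu(x)e^{sH(x)}}{Z},\qquad Z=\sum_{y\in X}\mu(y)e^{sH(y)} .
\end{equation}
Replicas are independent samples from $G$, and $\PP$ is their law after
averaging over $H$. Thus a tuple $A=(x_1,\dots,x_n)$ has probability
$\PP(A)=\E\prod_iG(x_i)$.

Three replicas form a {\em violation} if the smallest of their three
overlaps is attained only once. A violation is {\em scalene} if the
three overlaps are distinct, and {\em wrong isosceles} otherwise.

Write $Ay$ for $A$ followed by $y$. The law of one more replica, given
the configurations in $A$, is $\rho_A(y)=\PP(Ay)/\PP(A)$. For
$T\subset X$ put
\begin{equation}
\tau_A(T)=s\Big(\#\{i:x_i\in T\}-n\rho_A(T)\Big). \label{tau}
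\end{equation}
The quantity $\tau_A(T)/s$ plays the role of the number of replica
indices that lie in $T$ when the total number of replicas is zero. Both
$\PP(A)$ and $\tau_A$ are unchanged by reordering $A$.

We call $T$ {\em free} for $A$ if it contains no point of $A$. The set
function $\tau_A$ is additive, and
\begin{equation}
\tau_A(X)=0,\qquad
\tau_A(T)=-ns\,\rho_A(T)\le0\quad\text{if $T$ is free for $A$}.
\label{sign}
\end{equation}
Finally, $T$ is an {\em $A$-set} if membership of $z$ in $T$ depends
only on the overlaps $x_1\cdot z,\dots,x_n\cdot z$.

\section{The assumptions}

Unless stated otherwise we assume the following.
\begin{itemize}
\item[(A1)] All overlaps in $X$ belong to a fixed finite set
$\cQ\subset[-1,1]$.
\item[(A2)] $H$ is a centred Gaussian field with covariance
$\xi(x\cdot y)$, where $\xi(q)=\sum_{p\ge1}\xi_pq^p$ is fixed, every
$\xi_p$ is positive, and $\xi(1)=1$.
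\end{itemize}
Positive constants $c,C$ may depend on $\cQ$, on $\xi$ and on the
number of replicas considered. They never depend on $X$, $\mu$, $s$ or
the dimension.

For example, (A1) holds for any set of words of fixed length $r$, over
alphabets of any size, with overlap
$\sum_{i\le r}\theta_i1_{\{x_i=y_i\}}$ for fixed positive $\theta_i$ of
sum one. This is the configuration space of~\cite{BK}, with arbitrary
constraints allowed. It also holds for two ultrametric systems with
finitely many levels placed side by side, which is the non-ultrametric
example discussed in~\cite{PRT}.

Some statements use in addition a pointwise form of replica
equivalence.
\begin{itemize}
\item[(RE)] The law of $x\cdot z$, for $z$ drawn from $\rho_{(x)}$,
does not depend on $x\in X$.
\end{itemize}
This is true whenever a group of isometries preserves $\mu$ and acts
transitively on $X$.

We do not assume separability, because the part of it that we need is a
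consequence of (A1) and (A2). Define
\[
\Delta(A,y)=\max\big\{|\tau_{Ay}(T)-\tau_A(T)|:
T\text{ is an $A$-set}\big\}.
\]
By (\ref{tau}), for every $A$-set $T$,
\begin{equation}
\big|(n+1)\rho_{Ay}(T)-1_T(y)-n\rho_A(T)\big|\le\Delta(A,y)/s .
\label{sep}
\end{equation}
For $n=2$ and zero error, this says that the overlaps of a fourth
replica with the first two are copied from the third replica with
probability $1/3$, and drawn afresh with probability $2/3$. That is the
five-overlap formula which~\cite{PRT} obtain from separability, except
that we condition on the configurations and not only on their overlaps.

\begin{lemma}\label{L1}
Let $A$ have at most $n_0$ points. Let $D$ be either $X$ or an $A$-set
that is free for $A$. Then
\[
\sum_{y\in D}\rho_A(y)\,e^{\kappa\Delta(A,y)^2}
\le C_0\Big(\rho_A(D)+\frac1s\Big),
\]
where $\kappa,C_0>0$ depend only on $\cQ,\xi,n_0$.
\end{lemma}

The proof is in Appendix~I. The lemma shows that the error in
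(\ref{sep}) is typically $O(1/s)$, even when $y$ is required to lie in
a free $A$-set of probability $1/s$.

We shall apply it to several replicas in succession. For an ordered
tuple $A$, let $A_i=(x_1,\dots,x_i)$ and define the {\em drift}
$\Delta(A)=\sum_{i=2}^n\Delta(A_{i-1},x_i)$. The drift depends on the
order, and
\begin{equation}
|\tau_A(T)-\tau_{A_i}(T)|\le\Delta(A)
\qquad\text{for every $A_i$-set $T$}. \label{drift}
\end{equation}

\begin{lemma}\label{L2}
Let $I\subset\{2,\dots,n\}$, and for $i\in I$ let $D_i$ be an
$A_{i-1}$-set chosen as a function of $A_{i-1}$. Let $t\ge0$, and let
$\cA$ be a family of $n$-tuples with $\Delta(A)\ge t$. Suppose that for
all $A\in\cA$ and $i\in I$ the set $D_i$ contains $x_i$, is free for
$A_{i-1}$, and satisfies
\[
|\tau_A(D_i)|\le L\big(b_i(A)+\Delta(A)\big),\qquad b_i(A)\ge1 .
\]
Then, with $C$ depending also on $L$,
\begin{equation}
\sum_{A\in\cA}\PP(A)\prod_{i\in I}\frac{s}{b_i(A)}\le Ce^{-ct^2}.
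\label{count}
\end{equation}
\end{lemma}

When these conditions hold we say that $x_i$ has {\em size} $b_i$.

\begin{proof}
Sum successively over $x_n,\dots,x_2$. Use Lemma~\ref{L1} with $D=D_i$
for $i\in I$, and with $D=X$ otherwise. Since
$\sum_i\Delta(A_{i-1},x_i)^2\ge\Delta(A)^2/n$, we get
\[
\sum_{A\in\cA}\PP(A)\,e^{\kappa\Delta(A)^2/n}
\prod_{i\in I}\frac{s}{1+s\rho_{A_{i-1}}(D_i)}\le C .
\]
By (\ref{sign}) and (\ref{drift}),
\[
1+s\rho_{A_{i-1}}(D_i)\le1+|\tau_A(D_i)|+\Delta(A)
\le(L+1)\,b_i(A)\,(1+\Delta(A)).
\]
Half of the exponent absorbs the powers of $1+\Delta(A)$. The other
half gives the factor $e^{-ct^2}$.
\end{proof}

\section{Results}

For $\gamma\in\cQ$ let $m_\gamma=\PP(x_1\cdot x_2\le\gamma)$.

\begin{theorem}[Upper bounds]\label{T1}
Assume (A1) and (A2), and let $s\ge2$.
\begin{itemize}
\item[(i)] The probability of a violation is at most $C/s$.
\item[(ii)] The probability of a scalene triangle is at most
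$C\log s/s^2$. More generally, for $h\ge3$, the $\binom h2$ overlaps of
$h$ replicas are all distinct with probability at most
$C(\sqrt{\log s}/s)^{h-1}$.
\item[(iii)] If (RE) holds, the probability of a violation is at most
$C\log s/s^2$. In that case the violations with largest overlap
$\gamma$ also have probability at most
$Cs^{-1}\exp(-cs^2m_\gamma^2)$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) extend by conditioning to random weights independent
of $H$. The unperturbed system may therefore carry its own disorder.

\begin{theorem}[Lower bounds]\label{T2}
Let $s\ge2$. In (i) and (iii), let $\xi$ be any function allowed by
(A2).
\begin{itemize}
\item[(i)] There is a system with $\cQ=\{\frac14,\frac12,1\}$ in which
wrong isosceles triangles have probability at least $c/s$.
\item[(ii)] Let $X$ consist of $h\ge3$ unit vectors with distinct
pairwise overlaps. Let $H$ be any random field, Gaussian or not, with
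$\E H(x)^2\le1$. There are deterministic weights for which the overlaps
of $h$ replicas are all distinct with probability at least
$c_h/s^{h-1}$, where $c_h>0$ depends only on $h$.
\item[(iii)] For $1\le\lambda\le cs$ there is a system with
$\cQ=\{0,\pm\frac12,\pm1\}$ which satisfies (RE) and
$sm_{1/2}\ge\lambda$, and in which scalene and wrong isosceles
triangles with largest overlap $\frac12$ each have probability at least
$cs^{-2}e^{-C\lambda^2}$.
\end{itemize}
\end{theorem}

Taking $\lambda=1$ in (iii) shows that the exponent $2$ is optimal
under (RE). Larger $\lambda$ show that the quadratic dependence on
$sm_\gamma$ in the exponential bound is optimal as well.

\subsection{Three examples}

Here we prove Theorem~\ref{T2}.

\medskip\noindent{\em (i) Two states with different self-overlaps.}
Take orthonormal vectors $e_0,\dots,e_M$. Let $X$ consist of $v=e_0$
and $y_i=\frac12e_0+\frac{\sqrt3}2e_i$ for $1\le i\le M$. For $i\ne j$
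the triple $(v,y_i,y_j)$ has overlaps $\frac12,\frac12,\frac14$, so it
is wrong isosceles.

Put $\sigma^2=1-\xi(\frac14)$. With independent standard Gaussian
variables $g_p$ and $\eta_i$, the field can be realized as
\[
H(v)=\sum_p\sqrt{\xi_p}\,g_p,\qquad H(y_i)=Y+\sigma\eta_i,\qquad
Y=\sum_p2^{-p}\sqrt{\xi_p}\,g_p .
\]
Choose $\mu(v)=1$ and $\mu(y_i)=e^{-s^2\sigma^2/2}/M$, and let
$M\to\infty$ at fixed $s$. By the law of large numbers, the sum of the
numbers $\mu(y_i)e^{s\sigma\eta_i}$ tends to $1$ and the sum of their
squares tends to $0$. Hence
\[
G(v)\to\pi=\frac1{1+e^{-s(H(v)-Y)}},\qquad
\PP(\text{wrong isosceles})\to3\,\E\,\pi(1-\pi)^2 .
\]
The Gaussian variable $H(v)-Y$ is centred, with variance between
$\frac14$ and $1$. It lies in $[-1/s,1/s]$ with probability at least
$c/s$. This proves (i) for $M$ large enough.

In this example, as $M\to\infty$ and then $s\to\infty$, both
$\PP(x_1\cdot x_2=1)$ and $\PP(x_1\cdot x_2=x_1\cdot x_3=1)$ tend to
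$\frac12$. The three-replica Ghirlanda--Guerra identity would give
$\frac38$ for the latter. The perturbation thus enforces ultrametricity
here without enforcing replica equivalence.

\medskip\noindent{\em (ii) Coexistence of $h$ states.}
Write $X=\{v_1,\dots,v_h\}$. By Chebyshev's inequality,
$\max_i|H(v_i)|\le\sqrt{2h}$ with probability at least $\frac12$. On
this event the vector with coordinates $s(H(v_i)-H(v_1))$, $i\ge2$,
lies in a fixed union of at most $(C_hs)^{h-1}$ unit cubes. One of
these cubes, with centre $(t_2,\dots,t_h)$ say, has probability at
least $\frac12(C_hs)^{1-h}$. Take $\mu(v_1)=1$ and $\mu(v_i)=e^{-t_i}$.
When the vector is in that cube, every $G(v_i)$ is at least $1/(eh)$.
The replicas are then $(v_1,\dots,v_h)$ with conditional probability at
least $(eh)^{-h}$.

\medskip\noindent{\em (iii) Orthogonal hexagons.}
Let $X$ be the union of $M$ regular hexagons centred at the origin, in
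mutually orthogonal planes, with $\mu=1$. Symmetry gives (RE). In one
hexagon, the vertices at angles $0,60,180$ degrees form a scalene
triangle, and those at $0,60,120$ degrees form a wrong isosceles one.
Both have largest overlap $\frac12$. The fields on different hexagons
are independent, since $\xi(0)=0$.

Take $M=\lceil e^{\ell\lambda^2}\rceil$ with $\ell$ a large constant,
and suppose $1\le\lambda\le s/(2\ell)$. Then $\E\max H\ge3\lambda$ and
$\log(6M)\le2\ell\lambda^2\le s\lambda$. The entropy of $G$ is at most
$\log(6M)$, so $\sum_xG(x)H(x)\ge\max H-\lambda$. Gaussian integration
by parts gives
\[
2\lambda\le\E\sum_xG(x)H(x)
=s\big(1-\E\,\xi(x_1\cdot x_2)\big)\le2s\,m_{1/2}.
\]

Now let $t=\sqrt{2\log(12M)}\le C\lambda$. With probability at least
$\frac12$, we have $H\le t$ outside the first hexagon. On the first
hexagon $H$ has a fixed nondegenerate Gaussian law (see Appendix~I).
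Choose either of the two triangles. Require the field at one of its
vertices to lie in $[t+\lambda+1,t+\lambda+2]$, the fields at its other
two vertices to be within $1/s$ of that value, and the three remaining
fields to lie in $[0,1]$. This has probability at least
$cs^{-2}e^{-C\lambda^2}$.

When both events occur, the points outside the triangle contribute at
most $6Me^{st}\le e^{s(t+\lambda)}$ to $Z$. Each vertex of the triangle
then has Gibbs weight at least $c$, which proves (iii). \qed

\subsection{The upper bounds}

Every violation can be labelled $(x,u,w)$ so that
\begin{equation}
x\cdot u=\alpha,\quad x\cdot w=\beta,\quad u\cdot w=\gamma,\qquad
\alpha\ne\beta,\quad\max(\alpha,\beta)\le\gamma<1 . \label{tri}
\end{equation}
Indeed, take for $(u,w)$ a pair with the largest overlap. The value
$\gamma=1$ is impossible, since $u=w$ would give $\alpha=\beta$. There
are boundedly many choices of labels and values, so we may fix them.
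Define
\[
B(v)=\{z\in X:v\cdot z>\gamma\},\qquad
m(v)=\rho_{(v)}(X\setminus B(v)).
\]
Then $\tau_{(v)}(B(v))=s\,m(v)\ge0$.

\begin{prop}
Assume (A1) and (A2). For $\lambda\ge0$, let $E_\lambda$ be the set of
triples that satisfy (\ref{tri}), $s\,m(u)\ge\lambda$ and
$s\,m(w)\ge\lambda$. Then
$\PP(E_\lambda)\le Cs^{-1}e^{-c\lambda^2}$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{T1}]
Part (i) is the case $\lambda=0$.

For (ii), fix the distinct values of all the overlaps. Let $(u,w)$ be
the pair with the largest one, $\gamma$. Together with any third
replica it satisfies (\ref{tri}). Choose
$\lambda=C_1\sqrt{\log s}\ge1$ so that $\PP(E_\lambda)\le Cs^{-h}$.
Outside $E_\lambda$ we may suppose $s\,m(u)<\lambda$, the case of $w$
being the same.

List $u$ first. The other $h-1$ replicas lie in sets
$D_i=\{z:u\cdot z=q_i\}$ with distinct $q_i\le\gamma$, so each $D_i$ is
free for the preceding replicas. By (\ref{sign}) and (\ref{drift}),
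\[
|\tau_A(D_i)|\le s\,m(u)+\Delta(A)\le\lambda+\Delta(A).
\]
Each of these replicas has size $\lambda$. Lemma~\ref{L2} with $t=0$
bounds the probability by $C(\lambda/s)^{h-1}$.

Under (RE) we have $m(v)=m_\gamma$ for every $v$. The Proposition with
$\lambda=sm_\gamma$ gives the second bound in (iii). That bound implies
the first when $sm_\gamma\ge C_1\sqrt{\log s}$. Otherwise list $x$
first. Its overlaps with $u$ and $w$ are distinct and at most $\gamma$,
so the argument for (ii) gives $C\log s/s^2$.
\end{proof}

\subsection{Duplicating two vertices}

It remains to prove the Proposition. It is enough to do so for
$\lambda\ge\lambda_0$, where $\lambda_0$ is a large constant. Indeed,
by the definition of $m$,
\[
\PP\big(s\,m(u)<\lambda_0,\ u\cdot w\le\gamma\big)\le\lambda_0/s,
\]
and likewise for $w$. Hence
$\PP(E_0)\le\PP(E_{\lambda_0})+2\lambda_0/s$.

Fix an integer $K>4/(\alpha-\beta)^2$ and put $n_0=2K+1$. As
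in~\cite{P13}, there are no unit vectors
$x,u_1,\dots,u_K,w_1,\dots,w_K$ such that
\begin{equation}
\begin{gathered}
x\cdot u_i=\alpha,\quad x\cdot w_j=\beta,\quad u_i\cdot w_j=\gamma
\quad\text{for all }i,j,\\
u_i\cdot u_j\le\gamma,\quad w_i\cdot w_j\le\gamma\quad\text{for }i\ne j.
\end{gathered} \label{imp}
\end{equation}
For the vector $\zeta=\sum_iu_i-\sum_jw_j$ would satisfy both
$|\zeta|^2\le2K(1-\gamma)\le4K$ and $x\cdot\zeta=K(\alpha-\beta)$.

Starting from a triple $(x,u_1,w_1)\in E_\lambda$, we nevertheless try
to build such a configuration. We first add $u_2,\dots,u_K$ and then
$w_2,\dots,w_K$, with $u_{i+1}\in S_i$ and $w_{j+1}\in T_j$, where
\begin{align*}
S_0&=\{z:x\cdot z=\alpha,\ w_1\cdot z=\gamma\},\\
T_0&=\{z:x\cdot z=\beta,\ u_r\cdot z=\gamma\text{ for all }r\le K\},\\
U_i&=B(u_1)\cup\dots\cup B(u_i),\qquad S_i=S_0\setminus U_i,\\
W_j&=B(w_1)\cup\dots\cup B(w_j),\qquad T_j=T_0\setminus W_j .
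\end{align*}
Let $A$ denote the current tuple. We make the following tests and stop
at the first failure.
\begin{itemize}
\item[(a)] At the start: $\tau_A(S_0)\le\lambda/4$.
\item[(b)] Before adding $u_{i+1}$: $\tau_A(U_i)\ge\lambda/2$.
\item[(c)] Just after adding $u_K$: $\tau_A(T_0)\le\lambda/4$.
\item[(d)] Before adding $w_{j+1}$: $\tau_A(W_j)\ge\lambda/2$.
\end{itemize}

To specify a step, choose $d_0$ with
$2C_0e^{-\kappa d_0^2}\le\frac12$. Let $D$ be a free $A$-set with
$\rho_A(D)\ge1/s$. By Lemma~\ref{L1} and Markov's inequality, the
points $y\in D$ with $\Delta(A,y)\le d_0$ carry at least half of
$\rho_A(D)$. We draw the new point from $\rho_A$ conditioned on this
part of $D=S_i$ or $D=T_j$. Consequently, once one of the sets above is
defined, its value of $\tau$ changes by at most $d=n_0d_0$ during the
rest of the process. We take $\lambda_0=\max(12d,6n_0)$.

We check that a step is possible whenever the tests have been passed.
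Before $u_{i+1}$ is added, both $S_i$ and $U_i\setminus S_0$ are free
for $A$. Also $\tau_A(S_0)\le\lambda/4+d\le\lambda/3$. By additivity
and (\ref{sign}),
\begin{equation}
\begin{split}
b_i:=-\tau_A(S_i)&=\tau_A(U_i)-\tau_A(S_0)-\tau_A(U_i\setminus S_0)\\
&\ge\tau_A(U_i)-\lambda/3\ \ge\ \tau_A(U_i)/3\ \ge\ \lambda/6 .
\end{split} \label{key}
\end{equation}
Therefore $\rho_A(S_i)\ge b_i/(n_0s)\ge1/s$. The step can be made, and
it selects any given $y$ with probability at most
$2n_0(s/b_i)\rho_A(y)$. In the second phase $T_j$ and
$W_j\setminus T_0$ are free, and the same computation applies with
$b'_j=-\tau_A(T_j)$. In particular $b_i,b'_j\ge1$.

Give each initial triple its mass under $\PP$. Let $Q(A)$ be the
resulting mass of runs that stop at the tuple $A$. Since (\ref{imp}) is
impossible, every run stops at a failed test. Thus
\begin{equation}
\PP(E_\lambda)=\sum_AQ(A),\qquad
Q(A)\le C\,\PP(A)\prod_i\frac s{b_i}\prod_j\frac s{b'_j}. \label{Q}
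\end{equation}
The products run over the steps that were made, and their factors are
functions of $A$.

A failed test forces a drift of at least $c\lambda$ when $A$ is listed
in a suitable order. In Appendix~II we choose this order so that
Lemma~\ref{L2} accounts for all the factors in (\ref{Q}) and for one
further factor $s$. This gives $s\sum_AQ(A)\le Ce^{-c\lambda^2}$, which
is the Proposition.

\section{Conclusions}

For a fixed finite set of overlap values, a Gaussian perturbation
satisfying (A2) leaves violations of ultrametricity with probability
$O(1/s)$, and in general this cannot be improved. The distinction made
in~\cite{PRT} between scalene and wrong isosceles triangles reappears
as a difference between the exponents $2$ and $1$. The two assumptions
of that paper also have separate roles. A conditional form of
separability is produced by the perturbation, and it suffices for
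ultrametricity. Replica equivalence need not be produced, and in its
pointwise form it raises the isosceles exponent from $1$ to $2$.

We have not removed the logarithms from Theorem~\ref{T1}(ii) and (iii),
and we do not know whether the same exponents hold, at a fixed
resolution, for a continuum of overlap values. The weights in our first
example are tuned to $s$ and $\xi$, so averaging over the coupling
constants may improve the rate $1/s$. By Theorem~\ref{T2}(ii), no
randomization of the same size that is chosen independently of the
weights can improve the scalene exponent.

\section*{Appendix I}

We prove Lemma~\ref{L1}. Put
$\Phi(z)=\bigoplus_{p\ge1}\sqrt{\xi_p}\,z^{\otimes p}$. We may write
$H(z)=\lan g,\Phi(z)\ran$, where $g$ is a standard Gaussian vector in
the finite-dimensional span of $\Phi(X)$.

Let $A=(x_1,\dots,x_n)$ with $n\le n_0$, and let $T$ be an $A$-set. By
Lagrange interpolation on $\cQ^n$, the indicator $1_T(z)$ is a
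polynomial in the overlaps $x_i\cdot z$. Its degree and coefficients
are bounded in terms of $\cQ$ and $n_0$. A monomial of degree $p\ge1$
is the scalar product of $z^{\otimes p}$ with a unit tensor. After
projecting onto the span of $\Phi(X)$, we obtain a vector $v_T$ with
\begin{equation}
\lan v_T,\Phi(z)\ran=1_T(z)-\text{const}\quad(z\in X),\qquad
|v_T|\le\Lambda, \label{vT}
\end{equation}
where $\Lambda$ depends only on $\cQ,\xi,n_0$. The number of $A$-sets
is at most $2^{|\cQ|^{n_0}}$.

The indicator of a single point $x$ is
$(x\cdot z)\prod_{q\in\cQ,\,q\ne1}\frac{x\cdot z-q}{1-q}$, which has no
constant term. Hence the vectors $\Phi(x)$ are linearly independent.
This is the nondegeneracy used in the third example.

Let $\E_A$ denote expectation over $g$ given that the first replicas
are $A$. The conditional density is proportional to $e^{-V}$, with
\[
V(g)=\tfrac12|g|^2-s\sum_iH(x_i)+n\log Z .
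\]
Since $\log Z$ is convex in $g$, the Hessian of $V$ is at least the
identity. For any smooth potential with this property, the
Brascamp--Lieb inequality~\cite{BL} states that
$\mathrm{Var}(f)\le\E|\nabla f|^2$.

Put $Y_T=\lan g-\E_Ag,v_T\ran$. Adding a linear term to $V$ does not
change its Hessian, so the second derivative of
$t\mapsto\log\E_Ae^{tY_T}$ is at most $\Lambda^2$. Therefore
$\E_AY_T^2\le\Lambda^2$ and $\E_Ae^{tY_T}\le e^{t^2\Lambda^2/2}$. Set
$\kappa=1/(16\Lambda^2)$ and $F=e^{\kappa Y_T^2}$. Averaging the last
bound over a centred Gaussian $t$ of variance $4\kappa$ gives
$\E_AF^2\le2$.

By (\ref{vT}), in which the constant cancels,
\[
\partial_{v_T}V=\lan g,v_T\ran-s\,\#\{i:x_i\in T\}+sn\,G(T).
\]
This has mean zero, and $\E_AG(T)=\rho_A(T)$. Hence
$\tau_A(T)=\E_A\lan g,v_T\ran$. The same computation applies to $Ay$
with the same vector $v_T$, so
\[
\tau_{Ay}(T)-\tau_A(T)=\E_{Ay}Y_T .
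\]
Bayes' formula reads $\rho_A(y)\E_{Ay}F=\E_A[G(y)F]$. Together with
Jensen's inequality it gives
\begin{equation}
\sum_{y\in D}\rho_A(y)\,e^{\kappa(\tau_{Ay}(T)-\tau_A(T))^2}
\le\E_A[G(D)F]. \label{jen}
\end{equation}
For $D=X$ the right-hand side is at most $\sqrt2$.

For a free $A$-set $D$ we use
$\E_A[F\,\partial_{v_D}V]=\E_A\,\partial_{v_D}F$, which is valid
because $Fe^{-V}$ has Gaussian decay. Since
$\lan g,v_D\ran=Y_D-sn\rho_A(D)$, this identity becomes
\[
sn\,\E_A[G(D)F]=sn\,\rho_A(D)\,\E_AF-\E_A[Y_DF]
+2\kappa\lan v_T,v_D\ran\,\E_A[Y_TF].
\]
By Cauchy--Schwarz the last two terms are bounded by a constant. So
(\ref{jen}) is at most $C(\rho_A(D)+1/s)$. Summing over the $A$-sets
$T$ proves the lemma. \qed

\section*{Appendix II}

We show that each kind of failed test contributes at most
$Cs^{-1}e^{-c\lambda^2}$ to the sum in (\ref{Q}). There are boundedly
many stages at which the process can stop, and we treat each
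separately. Throughout, $A$ is the final tuple and $\Delta$ is its
drift in the order specified.

\subsection*{Tests (a) and (c)}

Suppose (a) fails. Use the order $(x,w_1,u_1)$. The set $S_0$ is
determined by $(x,w_1)$ and is free for this pair, so
$\tau_{(x,w_1)}(S_0)\le0$. By (\ref{drift}),
\[
\Delta\ge\tau_A(S_0)>\lambda/4 .
\]
Thus $u_1\in S_0$ has size $1$. Here $Q(A)=\PP(A)$, and
(\ref{count}) gives the required bound.

Suppose (c) fails. Use the order $(u_1,\dots,u_K,x,w_1)$. The set $T_0$
is determined by the points preceding $w_1$ and is free for them. As
before, $\Delta\ge\tau_A(T_0)>\lambda/4$, and $w_1$ has size $1$.

The point $u_{i+1}$ lies in $X\setminus U_i$, which is determined by
$(u_1,\dots,u_i)$ and is free for that tuple. When the process was
about to add $u_{i+1}$, the value of $\tau(U_i)$ was between $0$ and
$3b_i$, by (\ref{key}). It has changed by at most $d$ since then.
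Therefore
\[
|\tau_A(X\setminus U_i)|=|\tau_A(U_i)|\le3b_i+d,
\]
and $u_{i+1}$ has size $b_i$. Lemma~\ref{L2} gives
\[
\sum_A\PP(A)\,s\prod_{i<K}\frac s{b_i}\le Ce^{-c\lambda^2},
\]
which is what (\ref{Q}) requires.

\subsection*{Tests (b) and (d)}

Let $v_1,\dots,v_j$ be the $u$'s present in $A$ if (b) fails, and the
$w$'s present in $A$ if (d) fails. For $J\subset[j]=\{1,\dots,j\}$ put
$B_J=\bigcup_{r\in J}B(v_r)$. The failure means
$\tau_A(B_{[j]})<\lambda/2$.

The only point of $A$ in $B(v_r)$ is $v_r$. So for disjoint $J$ and
$J'$ the set $B_J\cap B_{J'}$ is free, and (\ref{sign}) gives
\begin{equation}
\tau_A(B_{J\cup J'})\ge\tau_A(B_J)+\tau_A(B_{J'}). \label{super}
\end{equation}
Define
\[
\theta=\max_{r\le j}\big[s\,m(v_r)-\tau_A(B(v_r))\big].
\]
We have $s\,m(v_1)\ge\lambda$ and $m\ge0$. By (\ref{super}),
$\lambda/2>\tau_A(B_{[j]})\ge\lambda-j\theta$, so
$\theta>\lambda/(2K)$. Moreover $\tau_A(B(v_r))\ge-\theta$ for every
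$r$. Using (\ref{super}) again, for every $J$,
\begin{equation}
-K\theta\le\tau_A(B_J)\le\tau_A(B_{[j]})+K\theta\le2K\theta .
\label{small}
\end{equation}

Divide the tuples according to the first index $r$ that attains the
maximum in the definition of $\theta$. List $v_r$ first, then the other
$v$'s, and then $x$. Whatever follows, (\ref{drift}) applied to
$B(v_r)$ gives
\[
\Delta\ge\theta>\lambda/(2K).
\]
Each of the $j$ points listed after $v_r$ so far lies in
$X\setminus B_J$, where $J$ indexes the $v$'s preceding it. This set is
determined by the preceding points and is free for them. By
(\ref{small}), $|\tau_A(X\setminus B_J)|\le2K\Delta$. These $j$ points
therefore have size $1$, and they supply the factor $s^j$ in
(\ref{count}). The $j-1$ steps of the current phase contribute at most
$s^{j-1}$ to (\ref{Q}).

If (b) fails, list $w_1$ last. Lemma~\ref{L2} then gives the required
bound.

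If (d) fails, continue the list with $u_1,\dots,u_K$. The point
$u_{i+1}$ lies in $S_i$, which is determined by $x,w_1,u_1,\dots,u_i$.
This set is free for all the preceding points: $x$ is excluded because
$\alpha<1$, the $w$'s because $\beta\ne\alpha$, and $u_1,\dots,u_i$
because they lie in $U_i$. Also $|\tau_A(S_i)|\le b_i+d$, so $u_{i+1}$
has size $b_i$. Lemma~\ref{L2} gives
\[
\sum_A\PP(A)\,s^j\prod_{i<K}\frac s{b_i}\le Ce^{-c\lambda^2}.
\]
By (\ref{Q}), these tuples too contribute at most
$Cs^{-1}e^{-c\lambda^2}$. This completes the proof of the Proposition,
and hence of Theorem~\ref{T1}. \qed

\end{document}
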